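# KERNEL ESTIMATION FOR QUANTILE SENSITIVITIES WITHOUT A SECOND MOMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernel estimator of a quantile sensitivity due to Liu and Hong (2007) is asymptotically normal at the rate $n^{-2/5}$, under smoothness conditions, when the pathwise derivative has more than two moments. We study an estimator in which the bandwidth of each observation grows with the size of its pathwise derivative. We assume i.i.d. data, a positive density at the quantile, and a moment of order $p\in(1,2]$ for the derivative. We also assume that, near the quantile, the joint density is twice continuously differentiable in the performance variable, with an envelope that has a finite $p$-th moment. Suitably tuned, the estimator is then asymptotically normal at the rate $n^{-\min\{2/5,\,1-1/p\}}$, and this rate is minimax. Hence $5/3$ moments suffice for the rate $n^{-2/5}$, and fewer do not. We also treat other orders of smoothness and construct confidence intervals.

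## 1 INTRODUCTION

Capital requirements and service guarantees are often stated in terms of the $\alpha$-quantile $q_\alpha(\theta)$ of a random performance $L(\theta)$. To adjust a parameter $\theta$, or to judge the effect of an error in it, one needs the sensitivity $q_\alpha'(\theta)$. A simulation usually supplies the pathwise derivative $D=L'(\theta)$ along with $L$. We consider estimating the sensitivity from $n$ independent copies of $(L,D)$.

Hong (2009) writes the sensitivity as $E[D\mid L=q_\alpha]$ and obtains a batching estimator with a rate slower than $n^{-1/3}$. Liu and Hong (2007, Theorem 4) prove a central limit theorem at the rate $n^{-2/5}$ for a kernel estimator. They assume $2+\gamma$ moments of $D$, four derivatives of certain density functions, and a bandwidth $\delta_n$ with $n\delta_n^3$ bounded away from zero. The analysis is developed further by Liu and Hong (2009) and Peng et al. (2017). In risk allocation, Gouriéroux, Laurent and Scaillet (2000) use a kernel estimator, and Gribkova, Su and Zitikis (2023) prove asymptotic normality for averages of concomitants of order statistics. Conditional Monte Carlo (Fu, Hong and Hu 2009) and the generalized likelihood ratio method (Peng et al. 2021) converge faster, but they require more knowledge of the model than the pairs $(L,D)$ contain.

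To our knowledge, all existing normal limits based on the pairs alone require a finite conditional variance of $D$. This excludes, for example, the marginal value-at-risk of a new position whose loss has infinite variance. Without a variance, local averages can have stable limits (Peng and Yao 2004). Local medians avoid this problem, but they estimate the wrong quantity when $D$ is skewed. The usual remedy for a mean is truncation or an adaptive Huber loss; see Bubeck, Cesa-Bianchi and Lugosi (2013), Devroye et al. (2016) and, for regression, Fan, Gu and Zhou (2024). With two derivatives and $p<2$ moments, the standard error bound for a truncated local average is of order $n^{-2(p-1)/(3p-1)}$. At $p=5/3$ this is $n^{-1/3}$.

In this paper we give observation $i$ a bandwidth of order $\delta_n(1+|D_i|)^{2-p}$, so that large derivatives are averaged over wide windows. We obtain the following results.

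* Under moment and smoothness conditions imposed on ranges of $|D|$, the estimator is asymptotically normal for every $p\in(1,2]$ (Theorem 2). If the joint density has $\beta$ continuous derivatives in the performance variable, with an envelope that has $p$ moments, the rate is $n^{-\min\{\beta/(2\beta+1),\,1-1/p\}}$ (Corollary 1). The finite-variance rate therefore survives down to $p=(2\beta+1)/(\beta+1)$.
* We find the minimax rate when the density envelope has $p$ moments and the smoothness envelope has $r\in[1,p]$ moments (Theorem 3). The rate $n^{-\beta/(2\beta+1)}$ is attainable exactly when $r+\beta p\ge 2\beta+1$. Thus the moment threshold is sharp, and for $p<2$ smoothness of the conditional mean and the marginal density alone would not be enough.
* For $p=2$ our estimator is that of Liu and Hong. In that case Theorem 2 needs only two derivatives, and it replaces their lower restriction on the bandwidth by $n\delta_n\to\infty$. The kernel may be discontinuous, provided it decays like $|u|^{-4}$.

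Several of our tools are classical. Bandwidths that vary with the observation appear in Abramson (1982), where they depend on the local density and serve to reduce bias. Higher-order kernels and two-point lower bounds are covered by Tsybakov (2009). Conditioning on an order statistic is used for nearest neighbors by Kaufmann and Reiss (1992), and recently by Bugni, Canay and Kim (2026), who also assume regularity of the whole conditional law.

Section 2 defines the estimator and collects preliminary results. Section 3 proves consistency, asymptotic normality and optimality. Tuning and confidence intervals are treated in Section 4, two examples follow in Section 5, and Section 6 concludes.

## 2 BACKGROUND

Fix $\theta$ and $\alpha\in(0,1)$, and write $q=q_\alpha(\theta)$. We suppose that $L$ has distribution function $F$ and density $g_0$. We fix a version of the measures
$$f(x,dt)=g_0(x)\Pr\{D\in dt\mid L=x\}$$
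and put $g_m(x)=\int t^m f(x,dt)$. When $(L,D)$ has a joint density, $f(x,dt)=f(x,t)\,dt$. Our target is
$$\psi=E[D\mid L=q]=g_1(q)/g_0(q).$$

It is known that $\psi=q'_\alpha(\theta)$ under the following conditions (Liu and Hong 2007, Lemma 1). The performance $L(\theta)$ is a.s. differentiable and has an integrable Lipschitz constant in $\theta$, its density is continuous and positive near $q$, the quantile is differentiable, and $E[D\mid L=x]$ is continuous at $q$. Our theorems concern $\psi$ and do not otherwise use these conditions.

Let $\langle t\rangle=1+|t|$. For $\kappa\ge0$, divide the line into the *layers*
$$A_k=\{t:2^k\le\langle t\rangle^\kappa<2^{k+1}\},\qquad k=0,1,\dots,$$
and set $b(t)=2^k$ on $A_k$. Then $\langle t\rangle^\kappa/2<b(t)\le\langle t\rangle^\kappa$. For any function $J$ we write $J_h(u)=J(u/h)/h$.

Let $(L_i,D_i)$, $1\le i\le n$, be i.i.d. copies of $(L,D)$, and let $\hat q=L_{\lceil n\alpha\rceil:n}$ be the sample quantile. Given a kernel $K$ and a bandwidth $\delta=\delta_n$, the *layered kernel estimator* is
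$$V_n=\frac{\sum_{i=1}^n D_iW_i}{\sum_{i=1}^n W_i},\qquad W_i=K_{\delta b(D_i)}(L_i-\hat q),\tag{1}$$
with $V_n=0$ if the denominator vanishes. Layer $k$ has the bandwidth $h_k=2^k\delta$. For $\kappa=0$ there is a single layer, and for symmetric $K$ we recover the estimator of Liu and Hong.

Fix $\beta\ge1$, $\eta>0$ and $I=[q-\eta,q+\eta]$. Let $g_{m,k}(x)=\int_{A_k}t^mf(x,dt)$.

**Assumption 1.** *$K$ is a Borel function with $|K(u)|\le C(1+|u|)^{-\beta-2}$, $\int K=1$, and $\int u^jK(u)\,du=0$ for all integers $1\le j<\beta$.*

**Assumption 2.** *We have $1<p\le2$, $\kappa=2-p$, $E|D|^p<\infty$ and $g_0(q)>0$. Each $g_{m,k}$, $m=0,1,2$, is continuous at $q$. The quantities*
$$H_k(T)=\sup_{x\in I}\int_{A_k\cap\{\langle t\rangle>T\}}\langle t\rangle^p f(x,dt)$$
*satisfy $\sum_kH_k(0)<\infty$, and $H_k(T)\to0$ as $T\to\infty$ for each $k$.*

The last requirement is automatic for $p<2$, because the layers are then bounded.

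We call a function $\varphi$ *$B$-regular* if $\int|\varphi|\le B$ and there is a polynomial $\Pi$ of degree less than $\beta$, with coefficients at most $B$ in absolute value, such that
$$|\varphi(q+s)-\Pi(s)|\le B|s|^\beta\qquad\text{for }|s|\le\eta .$$
Define
$$\lambda=\min\Big\{\beta,\frac{p-1}{2-p}\Big\},$$
with $\lambda=\beta$ if $p=2$. Then $\lambda=\beta$ exactly when $p\ge(2\beta+1)/(\beta+1)$. Moreover,
$$1+(2-p)\lambda\le p,\qquad \frac{\lambda}{2\lambda+1}=\min\Big\{\frac{\beta}{2\beta+1},\,1-\frac1p\Big\}.\tag{2}$$

**Assumption 3.** *Each $\varphi_k=g_{1,k}-\psi g_{0,k}$ is $B_k$-regular, with polynomial $\Pi_k$, and $\sum_k2^{k\lambda}B_k<\infty$.*

**Remark 1.** The distributional hypotheses of Liu and Hong (2007, Theorem 4), in which $g_0(q)>0$ is implicit, imply Assumptions 2 and 3 with $p=\beta=2$ and small $\eta$. Their local moment of order $2+\gamma$ gives $H_0(T)=O(T^{-\gamma})$. Assumption 3 holds as soon as $g_0''(q)$ and $g_1''(q)$ exist.

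The rest of this section gives three lemmas. The letter $C$ denotes constants that do not depend on $n$, $k$, $h$ or $y$. The first lemma is a version of Bochner's lemma (Parzen 1962) with a moving center.

**Lemma 1.** *Let Assumption 1 hold and let $J\in\{K,|K|,K^2\}$. Let $v$ be integrable on $\mathbb R$ and bounded on $I$. For $|y-q|\le\eta/2$ and all $h>0$,*
$$\Big|\int J_h(x-y)v(x)\,dx\Big|\le C\Big(\sup_I|v|+\int|v|\Big),$$
*where $C$ depends only on $K$ and $\eta$. If $v$ is continuous at $q$, the integral tends to $v(q)\int J$ as $y\to q$ and $h\to0$.*

*Proof.* For $x\notin I$ we have $|J_h(x-y)|\le Ch/(h+\eta/2)^2\le C\min\{h,1\}$. The integral over $I$ equals $\int J(u)v(y+hu)1\{y+hu\in I\}\,du$. It is bounded by $\sup_I|v|\int|J|$, and dominated convergence gives its limit. ∎

**Lemma 2.** *Let Assumption 1 hold, let $\varphi$ be $B$-regular, and let $|y-q|\le\eta/2$. For $h\le1$,*
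$$\int K_h(x-y)\varphi(x)\,dx=\varphi(q)+\int_IK_h(x-y)[\varphi(x)-\Pi(x-q)]\,dx+O\big(B(|y-q|+h^{\beta+1})\big).\tag{3}$$
*For all $h>0$,*
$$\Big|\int K_h(x-y)\varphi(x)\,dx-\varphi(q)\Big|\le CB\big(|y-q|+\min\{h,1\}^\beta\big).\tag{4}$$
*The constants depend only on $K$, $\beta$ and $\eta$.*

*Proof.* The moment conditions on $K$ give
$$\int K_h(x-y)\Pi(x-q)\,dx=\Pi(y-q)=\varphi(q)+O(B|y-q|).$$
For $x\notin I$ we have $|x-y|\ge|x-q|/2$, so $|K_h(x-y)|\le Ch^{\beta+1}|x-q|^{-\beta-2}$. Also $|\Pi(x-q)|\le CB|x-q|^\beta$ there. The integral of $|K_h(x-y)|\,|\varphi(x)-\Pi(x-q)|$ outside $I$ is therefore at most $CBh^{\beta+1}$. This proves (3).

The integral over $I$ in (3) is bounded by
$$B\int|K(u)|\,|y-q+hu|^\beta du\le CB(|y-q|+h^\beta),$$
which gives (4) for $h\le1$. For $h>1$, the left side of (4) is at most $B\sup|K|+B$. ∎

The next lemma lets us handle $\hat q$ without differentiating the kernel. We write $E_y$ for expectation given $\hat q=y$.

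**Lemma 3.** *Suppose that $0<c_0\le g_0\le C_0$ on $I$. Fix $R>0$ and let $j=\lceil n\alpha\rceil$. For all large $n$,*
$$\Pr\{|\hat q-q|>R/\sqrt n\}\le 1/(2c_0^2R^2).\tag{5}$$
*Given $\hat q=y$ with $|y-q|\le R/\sqrt n$, the sample consists, up to order, of the following independent pairs:*

* *a pivot $(y,D^*)$, where $D^*$ has law $f(y,dt)/g_0(y)$;*
* *$j-1$ pairs with the law of $(L,D)$ given $L<y$;*
* *$n-j$ pairs with the law of $(L,D)$ given $L>y$.*

*Let $\sum'$ denote summation over the pairs other than the pivot. For every integrable $G(L,D)$ and each such pair,*
$$\Big|\frac1n{\sum}'E_yG(L_i,D_i)-EG(L,D)\Big|\le\frac{C_R}{\sqrt n}E|G(L,D)|,\qquad E_y|G(L_i,D_i)|\le CE|G(L,D)|.\tag{6}$$
*The constants and the threshold for $n$ depend only on $\alpha,\eta,c_0,C_0$ and $R$.*

*Proof.* Let $s=R/\sqrt n\le\eta$. Then $|F(q\pm s)-\alpha|\ge c_0s$. Chebyshev's inequality for the numbers of observations below $q\pm s$ gives (5).

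Ties among the $L_i$ have probability zero. Partition the sample space according to the index of the pivot and the set of indices below it. On each part, once the pivot's value $y$ is fixed, the product law is restricted by the separate constraints $L_i<y$ or $L_i>y$. This gives the stated conditional law. Consequently,
$$\frac1n{\sum}'E_yG(L_i,D_i)=\frac{j-1}{nF(y)}E[G;L<y]+\frac{n-j}{n(1-F(y))}E[G;L>y].$$
Since $|F(y)-\alpha|\le C_0R/\sqrt n$, both coefficients are $1+O(n^{-1/2})$, and $F(y)$ stays away from 0 and 1. This proves (6). ∎

Call a deterministic sequence $(y_n)$ *admissible* if $\sqrt n(y_n-q)$ is bounded. We use Lemma 3 through the following observation.

**Remark 2.** Suppose that a statistic, conditionally on $\hat q=y_n$, has the same weak limit along every admissible sequence. Then it has this limit unconditionally. Indeed, the conditional expectations of any bounded continuous function of the statistic converge uniformly over $|y-q|\le R/\sqrt n$, since otherwise some admissible sequence would violate the hypothesis. Now apply (5) and let $R\to\infty$.

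## 3 ASYMPTOTIC PROPERTIES OF THE LAYERED ESTIMATOR

We now show that $V_n$ is consistent and asymptotically normal, and that its rate cannot be improved. Write
$$V_n-\psi=\frac{N_n}{Q_n},\qquad N_n=\frac1n\sum_{i=1}^n(D_i-\psi)W_i,\qquad Q_n=\frac1n\sum_{i=1}^nW_i .$$
For a deterministic center $y$, let
$$W(y)=K_{\delta b(D)}(L-y),\qquad \xi(y)=(D-\psi)W(y),\qquad m_n(y)=E\xi(y).$$
The limiting variance will be
$$\sigma^2=\frac{\tau^2}{g_0(q)^2},\qquad \tau^2=\int K^2(u)\,du\int\frac{(t-\psi)^2}{b(t)}f(q,dt).$$
Because of the factor $1/b(t)$, a moment of order $2-\kappa=p$ makes it finite.

Under Assumption 2, the series $g_0=\sum_kg_{0,k}$ converges uniformly on $I$. Hence $g_0$ is bounded on $I$ and continuous at $q$. After decreasing $\eta$, which preserves the assumptions, we may therefore apply Lemma 3.

### 3.1 Consistency of $V_n$

We first compute moments at a deterministic center, one layer at a time. Lemma 3 then carries them over to the sample quantile.

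**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $\delta\to0$, $n\delta\to\infty$ and $y_n\to q$. Write $W=W(y_n)$ and $\xi=\xi(y_n)$. Then:*

1. *$E|W|$, $E|\xi|$ and $\delta EW^2$ are bounded;*
2. *$EW\to g_0(q)$, $E\xi\to0$ and $\delta E\xi^2\to\tau^2$;*
3. *$\delta E[\xi^2;|\xi|>\varepsilon\sqrt{n/\delta}]\to0$ for every $\varepsilon>0$.*

*Proof.* Note that $\delta(K_{h_k})^2=2^{-k}(K^2)_{h_k}$. Each expectation in parts 1 and 2 thus has the form
$$\sum_k\int J_{h_k}(x-y_n)v_k(x)\,dx,\qquad v_k(x)=\int_{A_k}e(t)f(x,dt).$$
Here $J\in\{K,|K|,K^2\}$, and $e(t)$ is one of
$$1,\qquad t-\psi,\qquad|t-\psi|,\qquad1/b(t),\qquad(t-\psi)^2/b(t).$$
In each case $|e(t)|\le C\langle t\rangle^p$. By Lemma 1, the $k$-th term is bounded by $C\{H_k(0)+E[\langle D\rangle^p;D\in A_k]\}$, which is summable. This proves part 1.

For the expectations in part 2, $v_k$ is a linear combination of $g_{0,k}$, $g_{1,k}$ and $g_{2,k}$, so it is continuous at $q$. Since $h_k\to0$ for fixed $k$, Lemma 1 and dominated convergence give the limit $\int J\cdot\int e(t)f(q,dt)$. This proves part 2.

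Finally, $|\xi|\le C\langle D\rangle^{1-\kappa}/\delta$ and $\kappa<1$. The event in part 3 therefore implies $\langle D\rangle>T_n$, where $T_n=(\varepsilon\sqrt{n\delta}/C)^{1/(1-\kappa)}\to\infty$. By Lemma 1, the expression in part 3 is at most
$$C\sum_kH_k(T_n)+CE[\langle D\rangle^p;\langle D\rangle>T_n],$$
which tends to zero by dominated convergence. ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $\delta\to0$ and $n\delta\to\infty$, then $Q_n\xrightarrow{P}g_0(q)$ and $V_n\xrightarrow{P}\psi$.*

*Proof.* Condition on $\hat q=y_n$, with $(y_n)$ admissible. We have $E_{y_n}\langle D^*\rangle\le\sum_kH_k(0)/c_0$. The pivot thus contributes $O_P(1/(n\delta))$ to each of $N_n$ and $Q_n$. By (6) and Lemma 4, the remaining parts have means tending to 0 and $g_0(q)$, and variances $O(1/(n\delta))$. Remark 2 completes the proof. ∎

### 3.2 Asymptotic Normality of $V_n$

Given $\hat q$, the numerator is a sum of independent terms, so Lindeberg's theorem applies to it. The remaining task is to show that the wide windows of the outer layers do not create too much bias.

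**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $n\delta\to\infty$ and $n\delta^{2\lambda+1}=O(1)$. Then $V_n-\psi=O_P((n\delta)^{-1/2})$, and the following hold.*

*(a) If $\lambda<\beta$, or if $n\delta^{2\lambda+1}\to0$, then*
$$\sqrt{n\delta}\,(V_n-\psi)\Rightarrow\sigma N(0,1).$$

*(b) Suppose that $\lambda=\beta$ is an integer, that $n\delta^{2\beta+1}\to c$, and that $a_k=\lim_{s\to0}[\varphi_k(q+s)-\Pi_k(s)]/s^\beta$ exists for each $k$. Then*
$$\sqrt{n\delta}\,(V_n-\psi)\Rightarrow\mu+\sigma N(0,1),\qquad \mu=\frac{\sqrt c}{g_0(q)}\int u^\beta K(u)\,du\sum_k2^{k\beta}a_k .$$

*Proof.* The hypotheses imply $\delta\to0$. Let $(y_n)$ be admissible.

*Step 1: the random part.* Condition on $\hat q=y_n$, and let $Z_i=\sqrt{\delta/n}\,(D_i-\psi)W_i$. Then $\sum_iZ_i=\sqrt{n\delta}\,N_n$. The pivot's term is $O_P((n\delta)^{-1/2})$. The other terms are independent, and (6) and Lemma 4 give
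$${\sum}'E_{y_n}Z_i=\sqrt{n\delta}\,m_n(y_n)+O(\sqrt\delta),\qquad |E_{y_n}Z_i|\le C\sqrt{\delta/n},$$
$${\sum}'E_{y_n}Z_i^2\to\tau^2,\qquad{\sum}'E_{y_n}[Z_i^2;|Z_i|>\varepsilon]\to0.\tag{7}$$
The squared means sum to $O(\delta)$, so the variances sum to $\tau^2+o(1)$. The means tend to zero uniformly, so the centered terms also satisfy Lindeberg's condition. The Lindeberg–Feller theorem (or Chebyshev's inequality, if $\tau=0$) and Remark 2 yield
$$\sqrt{n\delta}\,[N_n-m_n(\hat q)]\Rightarrow\tau N(0,1).\tag{8}$$

*Step 2: the order of the bias.* The definition of $\psi$ gives $\sum_k\varphi_k(q)=0$. Hence
$$m_n(y_n)=\sum_k\Big[\int K_{h_k}(x-y_n)\varphi_k(x)\,dx-\varphi_k(q)\Big].\tag{9}$$
Apply (4) and the inequality $\min\{h,1\}^\beta\le h^\lambda\min\{h,1\}^{\beta-\lambda}$ to obtain
$$|m_n(y_n)|\le C|y_n-q|+C\delta^\lambda\sum_k2^{k\lambda}B_k\min\{2^k\delta,1\}^{\beta-\lambda}.$$
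This bound holds for every center within $\eta/2$ of $q$. The sum is bounded, and it tends to zero by dominated convergence when $\lambda<\beta$. Also $\sqrt{n\delta}\,|\hat q-q|\xrightarrow{P}0$. Therefore $\sqrt{n\delta}\,m_n(\hat q)$ is $O_P(1)$, and it is $o_P(1)$ in case (a). Together with (8) and Theorem 1, this proves the first assertion and (a).

*Step 3: the limit of the bias.* In (b), the case $c=0$ follows from (a), so let $c>0$. Then $y_n-q=o(\delta^\beta)$, and in particular $y_n-q=o(\delta)$.

Fix $k$ and put $s_n(u)=y_n-q+h_ku$. By (3), the $k$-th term of (9), divided by $h_k^\beta$, equals
$$\int K(u)\,\frac{\varphi_k(q+s_n(u))-\Pi_k(s_n(u))}{h_k^\beta}\,1\{|s_n(u)|\le\eta\}\,du+o(1).$$
The fraction tends to $a_ku^\beta$. For large $n$ it is bounded by $B_k(1+|u|)^\beta$ on the domain of integration. The expression therefore tends to $a_k\int u^\beta K$.

By (4), the $k$-th term of (9), divided by $\delta^\beta$, is bounded by $C2^{k\beta}B_k$. We may thus sum the limits, which gives
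$$\delta^{-\beta}m_n(y_n)\to\int u^\beta K(u)\,du\sum_k2^{k\beta}a_k.$$
By Remark 2, $\sqrt{n\delta}\,m_n(\hat q)\xrightarrow{P}\mu g_0(q)$. Now (8) and Theorem 1 give (b). ∎

**Remark 3.** For $p=\beta=2$, the variance $\sigma^2$ agrees with that of Liu and Hong (2007), and
$$\mu=\frac{\sqrt c}{2}\,\frac{g_1''(q)-\psi g_0''(q)}{g_0(q)}\int u^2K(u)\,du.$$
The factor printed as $c$ in their Theorem 3 should read $\sqrt c/2$.

When there is a joint density, the conditions on the layers follow from one integrability condition.

**Corollary 1.** *Let $\beta$ be a positive integer, let $1<p\le2$, and let Assumption 1 hold. Suppose that $E|D|^p<\infty$ and $g_0(q)>0$. Suppose that the joint density $f(x,t)$ has $\beta$ continuous derivatives in $x\in I$, and that*
$$\int\langle t\rangle^p\bar f(t)\,dt<\infty,\qquad\text{where }\ \bar f(t)=\max_{0\le j\le\beta}\,\sup_{x\in I}|\partial_x^jf(x,t)|.\tag{10}$$
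*Then Assumptions 2 and 3 hold with $\kappa=2-p$. With $\delta=n^{-1/(2\lambda+1)}$,*
$$n^{\min\{\beta/(2\beta+1),\,1-1/p\}}\,(V_n-\psi)\Rightarrow\mu+\sigma N(0,1),$$
*where $\sigma>0$. If $p<(2\beta+1)/(\beta+1)$, then $\mu=0$. Otherwise,*
$$\mu=\frac{\int u^\beta K(u)\,du}{\beta!\,g_0(q)}\int(t-\psi)\,b(t)^\beta\,\partial_x^\beta f(q,t)\,dt .$$

*Proof.* We have $H_k(T)\le\int_{A_k\cap\{\langle t\rangle>T\}}\langle t\rangle^p\bar f(t)\,dt$. On $A_k$ we have $t^2\le2^{k+1}\langle t\rangle^p$, so the $g_{m,k}$ are continuous by dominated convergence. This verifies Assumption 2.

Integrate the Taylor expansion of $f(\cdot,t)$ at $q$ against $t-\psi$ over $A_k$. This shows that $\varphi_k$ is $B_k$-regular with
$$B_k=C\int_{A_k}\langle t\rangle\bar f(t)\,dt+CE[\langle D\rangle;D\in A_k].$$
By (2), $2^{k\lambda}\langle t\rangle\le\langle t\rangle^p$ on $A_k$, so Assumption 3 holds. Dominated convergence gives $a_k=\int_{A_k}(t-\psi)\partial_x^\beta f(q,t)\,dt/\beta!$. Since $f(q,dt)$ has positive mass and no atoms, $\sigma>0$. Now apply Theorem 2 and (2). ∎

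### 3.3 Optimality of the Rate

To show how moments and smoothness trade against each other, we give them separate tail weights. Take $\eta=1$ and $\ell=\lceil\beta\rceil-1$, and define
$$\|v\|_\beta=\max_{0\le j\le\ell}\sup_I|v^{(j)}|+\sup_{x\ne x'\in I}\frac{|v^{(\ell)}(x)-v^{(\ell)}(x')|}{|x-x'|^{\beta-\ell}} .$$
Let $\mathcal P=\mathcal P(\beta,p,r,M)$ be the class of laws of $(L,D)$ with a joint density such that $g_0\ge1/M$ on $I$ and
$$E\langle D\rangle^p\le M,\qquad\int\langle t\rangle^p\sup_{x\in I}f(x,t)\,dt\le M,\qquad\int\langle t\rangle^r\|f(\cdot,t)\|_\beta\,dt\le M .$$
The quantile $q$, and hence $I$, depends on the law and is unknown.

**Theorem 3.** *Let $\beta\ge1$, $1<p\le2$ and $1\le r\le p$. Let $M$ be sufficiently large, depending on $\alpha,\beta,p,r$. Put*
$$\rho=\min\Big\{\frac{\beta}{2\beta+1},\ \frac{\beta(p-1)}{\beta p+p-r}\Big\}.$$

*(a) For every $n$ and every estimator $\tilde V_n$ based on $n$ i.i.d. pairs,*
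$$\sup_{\mathcal P}\Pr\{|\tilde V_n-\psi|\ge\tfrac38n^{-\rho}\}\ge\tfrac14 .$$

*(b) Let $K$ satisfy Assumption 1, and take $\kappa=(r-1)/\beta$, $\delta=n^{-\rho/\beta}$ and $T=n^{\rho/(p-1)}$. Let $\tilde V_n$ be (1) with $W_i$ replaced by $W_i1\{\langle D_i\rangle\le T\}$. Then*
$$\lim_{z\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}\Pr\{|\tilde V_n-\psi|>zn^{-\rho}\}=0 .$$
*If $r=p$, the same holds for the untruncated $V_n$ with $\kappa=2-p$ and $\delta=n^{-1/(2\lambda+1)}$.*

*Proof of (a).* Let $\Lambda=1/\min\{\alpha,1-\alpha\}\ge2$, and let $L$ be uniform on $[-\alpha\Lambda,(1-\alpha)\Lambda]$. Then $q=0$ and $g_0=1/\Lambda$ on $I$.

Fix a smooth function $\zeta$ supported in $[-1,1]$, with $0\le\zeta\le1$ and $\zeta(0)=1$. For $T\ge1$ and $0<h\le1$ with $T^{p-r}h^\beta\le1$, put
$$a(x)=\tfrac12T^{p-r}h^\beta\zeta(x/h).$$
Let $u_0$ and $u_T$ be the uniform densities on $[-1,1]$ and $[T,2T]$. For $\omega\in\{0,1\}$, let $P_\omega$ be the law under which $D$, given $L=x$, has the density
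$$(1-T^{-p})u_0(t)+T^{-p}\Big[\frac{1+\omega a(x)}2u_T(t)+\frac{1-\omega a(x)}2u_T(-t)\Big].$$

We have $\langle t\rangle\le3T$ on the support, so the first two integrals defining $\mathcal P$ are bounded by a constant. Since $\|a\|_\beta\le CT^{p-r}$, the third is at most $C+CT^{r-p}(1+T^{p-r})\le C$. Thus both laws belong to $\mathcal P$ when $M$ is large. Their targets and their chi-square divergence satisfy
$$\psi_0=0,\qquad\psi_1=\tfrac34T^{1-r}h^\beta,\qquad\chi^2(P_1,P_0)=T^{-p}Ea(L)^2\le\tfrac14T^{p-2r}h^{2\beta+1}.$$

We use two choices of $(T,h)$:

* $T=1$ and $h=n^{-1/(2\beta+1)}$, which give $\psi_1=\frac34n^{-\beta/(2\beta+1)}$;
* $T=n^{\beta/(\beta p+p-r)}$ and $h=T^{-(p-r)/\beta}$, which give $\psi_1=\frac34n^{-\beta(p-1)/(\beta p+p-r)}$.

Both satisfy the constraints and give $\chi^2\le1/(4n)$. Take the one with $\psi_1=\frac34n^{-\rho}$. The Kullback–Leibler divergence of the $n$-fold products is at most $n\chi^2\le1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. The two events $\{|\tilde V_n-\psi_\omega|<\psi_1/2\}$ are disjoint, so their probabilities under the respective laws sum to at most $3/2$. This proves (a).

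*Proof of (b).* All constants in this part are uniform over $\mathcal P$. We have $1/M\le g_0\le M$ on $I$ and $|\psi|\le M^2$. Fix $R$ and let $|y-q|\le R/\sqrt n$. For $e(t)=1$ or $e(t)=t-\psi$, put
$$G=e(D)W(y)1\{\langle D\rangle\le T\}.$$

By Taylor's theorem, the function $x\mapsto\int_{A_k\cap\{\langle t\rangle\le T\}}e(t)f(x,t)\,dt$ is $B_k$-regular with
$$B_k=C\int_{A_k}\langle t\rangle\|f(\cdot,t)\|_\beta\,dt+CE[\langle D\rangle;D\in A_k].$$
On $A_k$ we have $2^{k\beta}\langle t\rangle\le\langle t\rangle^r$, so $\sum_k2^{k\beta}B_k\le C$. Summing (4) over the layers and bounding the discarded tail gives, for large $n$,
$$\Big|EG-\int e(t)f(q,t)\,dt\Big|\le C\big(|y-q|+\delta^\beta+T^{1-p}\big)\le Cn^{-\rho}.\tag{11}$$

Let $s=\max\{2-\kappa-p,0\}$. For $\langle t\rangle\le T$ we have $e(t)^2/b(t)\le CT^s\langle t\rangle^p$. Lemma 1, summed over the layers, gives
$$E|G|\le C,\qquad\frac{EG^2}{n}\le\frac{CT^s}{n\delta}=Cn^{-2\rho}.\tag{12}$$
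To check the last equality, note that $s=0$ exactly when $r+\beta p\ge2\beta+1$, and then $\rho=\beta/(2\beta+1)$. Otherwise $\rho=\beta(p-1)/(\beta p+p-r)$ and $\beta s=2\beta+1-r-\beta p$. In both cases $\rho\{2+1/\beta+s/(p-1)\}=1$, as required.

Let $\tilde N_n$ and $\tilde Q_n$ be the truncated versions of $N_n$ and $Q_n$. The pivot contributes at most $C/(n\delta)\le Cn^{-2\rho}$ to each of them in conditional mean absolute value. Since $\rho<1/2$, it follows from (6), (11) and (12) that, for large $n$,
$$E_y|\tilde N_n|+E_y|\tilde Q_n-g_0(q)|\le Cn^{-\rho}.$$
Markov's inequality, the bound $g_0(q)\ge1/M$ and (5) now give
$$\limsup_n\sup_{\mathcal P}\Pr\{|\tilde V_n-\psi|>zn^{-\rho}\}\le C/z+M^2/(2R^2).$$
Let $z\to\infty$ and then $R\to\infty$.

For the last assertion, let $r=p$ and $\kappa=2-p$, and omit the truncation. By (2), $\sum_k2^{k\lambda}B_k\le C$ and $\delta^\lambda=(n\delta)^{-1/2}=n^{-\rho}$. Now (4) and $\min\{h,1\}^\beta\le h^\lambda$ give the final bound in (11), and (12) holds with the factor $T^s$ omitted. The rest of the proof is unchanged. ∎

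For $r=p$, the exponent $\rho$ is that of Corollary 1. For $r=1$, the functions $g_0$ and $g_1$ are still uniformly smooth, but $\rho$ equals the truncation exponent $\beta(p-1)/(\beta p+p-1)$. This is below $\beta/(2\beta+1)$ for every $p<2$. Some smoothness beyond that of $g_0$ and $g_1$ is therefore necessary to keep the finite-variance rate.

**Remark 4.** For every law in $\mathcal P$, and every law covered by Corollary 1, $\psi$ is the quantile sensitivity of $L(\theta)=L+\theta D$ at $\theta=0$. Indeed, for fixed $z$,
$$\Pr\{L+\theta D\le q+\theta z\}-\alpha=\int\!\!\int_q^{q+\theta(z-t)}f(x,t)\,dx\,dt=\theta g_0(q)(z-\psi)+o(\theta).$$
Dominated convergence applies on $|\theta(z-t)|\le\eta$. The remaining values of $D$ have probability $o(\theta)$, because $E|D|<\infty$. Taking $z=\psi\pm\varepsilon$ gives $q_\alpha'(0)=\psi$.

## 4 IMPLEMENTATION ISSUES

Once $\hat q$ is known, computing $V_n$ takes one pass through the data. This section discusses the tuning parameters and the assessment of the error.

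### 4.1 Selection of $\kappa$ and $\delta_n$

The exact tail index of $D$ need not be known. If the hypotheses of Corollary 1 hold for some $p$, they hold for every smaller $p>1$. For $\beta=2$, the single choice $\kappa=1/3$ therefore covers all laws that satisfy them with $p\ge5/3$.

With this choice and $\delta=d\,n^{-1/5}$, Theorem 2 shows that $n^{2/5}(V_n-\psi)$ has a normal limit with mean $d^2\mu$ and variance $\sigma^2/d$, where $\mu$ is given in Corollary 1. If $\mu\ne0$, the second moment of the limit is smallest at $d=(\sigma^2/(4\mu^2))^{1/5}$. Our theorems concern deterministic choices of $\kappa$ and $\delta$.

### 4.2 Constructing Confidence Intervals

Although $D$ may have no variance, $\sigma^2$ can be estimated from the weighted residuals. Define
$$\hat\sigma_n^2=n\delta\,\frac{\sum_iW_i^2(D_i-V_n)^2}{(\sum_iW_i)^2}.$$

**Theorem 4.** *Under the hypotheses of Theorem 1, $\hat\sigma_n^2\xrightarrow{P}\sigma^2$. If the hypotheses of Theorem 2(a) hold and $\sigma>0$, then the interval*
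$$V_n\pm z_{1-\gamma/2}\,\hat\sigma_n/\sqrt{n\delta}$$
*covers $\psi$ with probability tending to $1-\gamma$, where $z_{1-\gamma/2}$ is the standard normal quantile.*

*Proof.* Condition on an admissible $\hat q=y_n$, and let $Z_i$ be as in the proof of Theorem 2. The derivation of (7) used only the hypotheses of Theorem 1. By (7), the sum $\sum'Z_i^21\{|Z_i|\le\varepsilon\}$ has mean tending to $\tau^2$ and variance at most $\varepsilon^2(\tau^2+o(1))$. The rest of $\sum'Z_i^2$ has mean tending to zero, and the pivot is negligible. Since $\varepsilon$ is arbitrary, Remark 2 gives $\sum_iZ_i^2\xrightarrow{P}\tau^2$.

By Minkowski's inequality,
$$\Big||Q_n|\hat\sigma_n-\Big(\sum_iZ_i^2\Big)^{1/2}\Big|\le|V_n-\psi|\Big(\frac\delta n\sum_iW_i^2\Big)^{1/2}.$$
The last factor is $O_P(1)$ by Lemmas 3 and 4. Theorem 1 now gives $\hat\sigma_n\xrightarrow{P}\sigma$, and the coverage statement follows from Slutsky's theorem. ∎

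The coverage statement is for each fixed law. Under the hypotheses of Corollary 1 with $\beta=2$ and $p\ge5/3$, it holds whenever $n\delta\to\infty$ and $n\delta^5\to0$. For $p<5/3$ it holds at the bandwidth of Corollary 1 itself.

## 5 EXAMPLES

We examine two models analytically. In both, $\beta=2$ and $D$ has infinite conditional variance.

### 5.1 An Investment Problem

A portfolio has a loss $L$ that is uniform on $[-1,1]$. We add $\theta$ units of a position with loss $D=L^2+Z$. Here $Z$ is independent of $L$ and standard symmetric stable with index $\nu\in(5/3,2)$. Take $\alpha=1/2$ and $\theta=0$, so that $q=\psi=0$.

The stable density and its first two derivatives are $O(\langle t\rangle^{-\nu-1})$ (Zolotarev 1986). Hence Corollary 1 applies on $I=[-1/2,1/2]$ with $p=5/3$, and the layered estimator is asymptotically normal at the rate $n^{-2/5}$.

The next result shows that the earlier estimators cannot reach this rate. It covers the estimator of Liu and Hong with any nonnegative kernel and any deterministic bandwidth, as well as batching and averages of concomitants.

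**Proposition 1.** *In this model, let $\tilde V_n=\sum_iw_iD_i$, where the weights are nonnegative, sum to one, and depend only on $L_1,\dots,L_n$. Let $\varepsilon_n=n^{-2(\nu-1)/(3\nu-1)}$. Then $n^{2/5}\varepsilon_n\to\infty$, and*
$$\liminf_n\Pr\{|\tilde V_n-\psi|\ge\varepsilon_n/4\}\ge\Pr\{Z\ge1\}>0 .$$

*Proof.* The first claim follows from $\nu<2$. Given the $L_i$, the estimator has the law of $B+SZ$, where $B=\sum_iw_iL_i^2$ and $S=(\sum_iw_i^\nu)^{1/\nu}$.

With probability tending to one, at most $2n\sqrt{\varepsilon_n}$ indices satisfy $L_i^2\le2\varepsilon_n$. If $B<\varepsilon_n$, these indices carry at least half of the weight. Hölder's inequality then gives
$$S\ge\tfrac12(2n\sqrt{\varepsilon_n})^{-(1-1/\nu)}\ge\varepsilon_n/4.$$
Thus $B+S\ge\varepsilon_n/4$ with probability tending to one. Finally, $B+SZ\ge B+S$ when $Z\ge1$. ∎

### 5.2 A Reliability Problem

A component has a standard exponential lifetime $X$. A treatment of intensity $\theta$ changes the lifetime to $L(\theta)=X(1+\theta Z)$. The effect $Z$ is independent of $X$ and has density $\nu(1+z)^{-\nu-1}$ on $z>0$, with $1<\nu<2$. At $\theta=0$ we have $D=XZ$, $q=-\log(1-\alpha)$ and $\psi=q/(\nu-1)$.

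The conditional median of $D$ given $L=q$ is $q(2^{1/\nu}-1)<\psi$, so a local median has the wrong target. The joint density is
$$f(x,t)=\nu e^{-x}x^\nu(x+t)^{-\nu-1},\qquad x,t>0.$$
On a compact neighborhood of $q$ in $(0,\infty)$, this density and its first two derivatives in $x$ are $O(\langle t\rangle^{-\nu-1})$. Corollary 1 therefore applies for every $p\in(1,\nu)$. The layered estimator is asymptotically normal at the rate $n^{-2/5}$ if $\nu>5/3$. Otherwise it is asymptotically normal at the rate $n^{-(1-1/p)}$, for any chosen $p\in(1,\nu)$.

## 6 CONCLUSIONS

When the joint law of $(L,D)$ is smooth near the quantile in the sense of (10), bandwidths that grow with $|D|$ give a normal limit and confidence intervals from i.i.d. data under any moment of order $p\in(1,2]$. The rate of the limit theorem is minimax. With two derivatives, it equals the rate $n^{-2/5}$ of Liu and Hong exactly when $p\ge5/3$. We have not treated dependent data or data-driven tuning.
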